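# The number of local minimizers of regularized tensor-Newton models for nonlinear least-squares problems with few residuals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a residual function $r:\mathbb R^n\to\mathbb R^m$, the tensor-Newton method finds its step by minimizing a sum of squares of $m$ quadratics plus a regularization term of order $p\ge2$. We ask how many nondegenerate local minimizers this model can have in the unconstrained case. For $m=1$ and $n\ge2$ the answer is three. For $m\ge2$ and $n\ge10m$ we construct models with at least $\lfloor n/(5m)\rfloor^m$ of them, all admissible as steps and all with values arbitrarily close to the global minimum. For rational $p$ we give an upper bound of the same order in $n$, so that the maximal number is $\Theta(n^m)$ for each fixed $m\ge2$. We also give an example on which the extra acceptance test used when $p>3$ slows convergence from quadratic to at best linear.

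## 1 Introduction

Let $r:\mathbb R^n\to\mathbb R^m$ be smooth, and suppose that we wish to minimize $\Phi(x):=\frac12\|r(x)\|^2$, where the norm is Euclidean. The tensor-Newton method of Gould, Rees and Scott [5] replaces $r(x+s)$ by its second-order Taylor polynomial $t(s)$, and takes as its step an approximate critical point of

$$m^{\rm R}(s):=\tfrac12\|t(s)\|^2+\frac{\sigma}{p}\|s\|^p,\qquad \sigma>0,\quad p\ge2. \tag{1.1}$$

Global evaluation bounds are proved in [5], as is superlinear convergence for one particular step when $2<p<3$. Two obstacles to a fuller local theory are identified in [5, §6]. The first is that (1.1) may have several minimizers, which the inner stopping rule does not tell apart. The second is that the acceptance test added for $p>3$ might reject good steps. Our main purpose is to determine how large the first obstacle can be. We also show that the second does occur.

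For the classical models the situation is simple. The regularized Gauss-Newton model is strictly convex. A quadratic has at most one local, non-global minimizer on a ball [9], and the same holds for the regularized Newton model [7]. Less is known about (1.1). Nabou and Necoara [11] minimize a related model globally under a dual attainment condition. For general tensor methods, Welzel, Liu, Hauser and Cartis [13] show that the choice among local model minimizers affects the local rate.

The closest earlier results come from real algebraic geometry. A generic quadratic program with $m$ quadratic equality constraints has $2^m\binom nm$ complex critical points [12], and the Betti numbers of an intersection of a fixed number of quadrics grow polynomially in $n$ [2,8]. These counts take in critical points of every index, or homology in every dimension, and the case $m=1$ shows that they can greatly overestimate the number of minimizers. Degtyarev, Itenberg and Kharlamov [4] proved that three quadrics in real projective $n$-space can meet in of order $n^2$ connected components. From their work and from [1] we take the idea of studying quadrics through the determinant and inertia of a matrix pencil. Our two-residual example should be viewed as an optimization counterpart of their theorem, although we do not use that theorem. Products of such examples only give the exponent $2\lfloor m/2\rfloor$, and a further construction is needed for odd $m$.

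Let $\nu_p(n,m)$ be the supremum, over models (1.1), of the number of *nondegenerate* local minimizers, that is, critical points with a positive definite Hessian. We prove that $\nu_p(n,1)=3$ for $n\ge2$, whereas for $2\le m\le n$

$$\Big\lfloor\frac{n}{5m}\Big\rfloor^m\ \le\ \nu_p(n,m)\ \le\ 1+(b+am)\Big(\frac{11n}{m}\Big)^m. \tag{1.2}$$

The lower bound holds for every real $p\ge2$. The upper bound is for rational $p=2+2a/b$, with integers $a\ge0$ and $b\ge1$, and so covers quadratic and cubic regularization. Thus no analogue of the results of [7,9] survives the addition of a second residual. We are not aware of an earlier determination of the order of $\nu_p(n,m)$ in $n$ for any $m\ge2$.

In §2 we relate minimizers of (1.1) to nearest points on an intersection of quadrics. Upper bounds are derived in §3, and the examples are built in §4. The acceptance test is considered in §5, and we conclude in §6.

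## 2 The tensor-Newton model

A map is *quadratic* if its components are polynomials of degree at most two. Every quadratic map $t$ occurs in (1.1), since we may take $r=t$ and $x=0$. In the unconstrained case, the algorithms of [5] allow any step that satisfies

$$m^{\rm R}(s)<m^{\rm R}(0)\quad\text{and}\quad\|\nabla m^{\rm R}(s)\|\le\theta\|s\|^{\min(p-1,2)}, \tag{2.1}$$

where $\theta>0$ is a parameter. We call such steps *admissible*.

Let $c:\mathbb R^n\to\mathbb R^m$ be quadratic, with non-empty zero set $\mathcal V$, and let $D(c):=\min_{s\in\mathcal V}\|s\|$. A bounded open set $\mathcal W$ is a *well* of $c$ if some point of $\mathcal V\cap\mathcal W$ has smaller norm than every point of $\mathcal V\cap\partial\mathcal W$. Its *level* is the least norm on $\mathcal V\cap\overline{\mathcal W}$.

Wells may be multiplied. If $\mathcal W_i$ is a well of $c_i$ for $i=1,2$, then $\mathcal W_1\times\mathcal W_2$ is a well of $(s_1,s_2)\mapsto(c_1(s_1),c_2(s_2))$, because the squared norm is separable. The squared levels add, as do the values $D(c_i)^2$. Likewise we may append variables on which $c$ does not depend, multiplying each well by an open ball about the origin.

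Our first result turns wells into minimizers of the model.

**Lemma 2.1.** Suppose that $c(0)\ne0$ and that $c$ has disjoint wells $\mathcal W_1,\dots,\mathcal W_K$ with levels $D_1,\dots,D_K$. Let $p\ge2$, $\sigma>0$ and $\epsilon>0$. Then for all sufficiently large $\mu$ there are arbitrarily small $z\in\mathbb R^n$ for which the model with $t(s)=\sqrt\mu\,c(s+z)$ has distinct nondegenerate local minimizers $s_1,\dots,s_K$. They are admissible, and

$$m^{\rm R}(s_j)\le(1+\epsilon)\big(D_j/D(c)\big)^p\min_s m^{\rm R}(s).$$

**Proof.** Let $F_z(s):=\frac\mu2\|c(s)\|^2+\frac\sigma p\|s-z\|^p$, so that $m^{\rm R}(s)=F_z(s+z)$. The second term is coercive. Hence, as $\mu\to\infty$, the minimum of $F_0$ on any closed set $\mathcal A$ increases to $\frac\sigma p\min_{\mathcal V\cap\mathcal A}\|s\|^p$, read as $+\infty$ if the intersection is empty.

Apply this to $\overline{\mathcal W}_j$, $\partial\mathcal W_j$, $\{0\}$ and $\mathbb R^n$. For large $\mu$ and $z=0$ we obtain

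$$\min_{\overline{\mathcal W}_j}F_z<\min\Big(\min_{\partial\mathcal W_j}F_z,\ \ F_z(z),\ \ (1+\epsilon)\big(D_j/D(c)\big)^p\min_{\mathbb R^n}F_z\Big)$$

for every $j$. These inequalities persist for small $z$. Each $\mathcal W_j$ therefore contains a local minimizer of $F_z$, different from $z$, whose translate is admissible and has the stated value.

On the set $s\ne z$, the map $(s,z)\mapsto\nabla F_z(s)$ is smooth and its derivative with respect to $z$ is negative definite. By the parametric form of Sard's theorem, for almost every $z$ all critical points $s\neq z$ of $F_z$ have nonsingular Hessians. □

## 3 Upper bounds

We start with a single residual. The proof is a variation on the secular-equation argument of Martínez [9].

**Theorem 3.1.** If $p\ge2$ and $n\ge2$, then $\nu_p(n,1)=3$.

**Proof.** Write $t(s)=t_0+g^Ts+\frac12s^THs$, let $h_1\le h_2\le\cdots$ be the eigenvalues of $H$, and let $s$ be a nondegenerate local minimizer. If $t(s)=0$, criticality forces $s=0$, which is then the only global minimizer.

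Since $t$ may be replaced by $-t$, it suffices to study the minimizers with $t(s)>0$. With $\mu:=\sigma\|s\|^{p-2}/t(s)$, we have

$$(H+\mu I)s=-g,\qquad \nabla^2m^{\rm R}(s)=t(s)\big(H+\mu I+\beta ss^T\big),\qquad \beta:=\frac{\mu^2}{t(s)}+\frac{(p-2)\mu}{\|s\|^2},$$

where the rank-one term is absent if $s=0$. Eigenvalue interlacing gives $h_2+\mu>0$.

Suppose first that $h_1+\mu\ge0$. Convexity of $\tau\mapsto\tau^{p/2}$ gives, for all $s'$,

$$m^{\rm R}(s')-m^{\rm R}(s)\ge\tfrac12\big(t(s')-t(s)\big)^2+\tfrac12t(s)\,(s'-s)^T(H+\mu I)(s'-s).$$

Thus $s$ is a global minimizer. Any other has the same value of $t$, hence the same norm, and lies in $s+\ker(H+\mu I)$, which is at most a line. So there are at most two global minimizers. If there are two, then $\mu=-h_1$ and $g$ is orthogonal to the eigenvector for $h_1$.

Suppose instead that $\mu\in(-h_2,-h_1)$, in which case $s\ne0$ and $\mu>0$. On this interval define

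$$s(\mu):=-(H+\mu I)^{-1}g,\qquad \phi(\mu):=\|s(\mu)\|^2,\qquad \tau(\mu):=t(s(\mu)),$$

and regard $\beta$ as a function of $\mu$. Then $\phi'=-2s^T(H+\mu I)^{-1}s$ and $\tau'=-\mu\phi'/2$. The Hessian of the model has positive determinant while $\det(H+\mu I)<0$, so $\beta\phi'>2$ at the minimizer. In particular $\phi'>0$, which is impossible if $g$ is orthogonal to the eigenvector for $h_1$.

Suppose that $\mu_1<\mu_2$ both give minimizers of this second kind. As a sum of log-convex functions, $\phi$ is log-convex. Hence $\phi'$ and $\phi'/\phi$ are positive and nondecreasing on $[\mu_1,\mu_2]$, and $\tau$ decreases to $\tau(\mu_2)>0$. It follows that $\beta\phi'>2$ throughout this interval. But

$$E(\mu):=\log\frac{\sigma\phi^{p/2-1}}{\mu\tau}$$

vanishes at both ends and satisfies $2\mu E'=\beta\phi'-2$, a contradiction.

There is thus at most one minimizer of the second kind for each sign of $t$, and one sign is excluded when there are two global minimizers of the first kind. This proves $\nu_p(n,1)\le3$. Conversely, the norm has three strict local minimizers on the hyperbola $(s_1+3)^2-s_2^2=1$, namely $(-4,0)$ and $(-\frac32,\pm\frac12\sqrt5)$, and Lemma 2.1 applies. □

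For general $m$ we use the multihomogeneous Bézout theorem [10]. Suppose that the unknowns of a square polynomial system form groups of sizes $n_1,\dots,n_l$, and that equation $i$ has degree at most $d_{ij}$ in group $j$. Then the number of nonsingular complex solutions is at most the coefficient of $\prod_j\alpha_j^{n_j}$ in $\prod_i\sum_jd_{ij}\alpha_j$.

**Theorem 3.2.** If $p=2+2a/b$ with integers $a\ge0$ and $b\ge1$, then

$$\nu_p(n,m)\le1+(b+am)\,2^m\binom{n+m}{m}.$$

**Proof.** A nondegenerate local minimizer $s\ne0$ gives a solution $(s,y,\lambda)\in\mathbb R^n\times\mathbb R^m\times(0,\infty)$ of

$$\sum_{i=1}^my_i\nabla t_i(s)+s=0,\qquad t(s)=\sigma\lambda^ay,\qquad\lambda^b=s^Ts.$$

The Jacobian of the last $m+1$ equations with respect to $(y,\lambda)$ is nonsingular. Its Schur complement is $\nabla^2m^{\rm R}(s)/(\sigma\lambda^a)$, so the solution is nonsingular. The number of such solutions is at most the coefficient of $\alpha_1^n\alpha_2^m\alpha_3$ in

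$$(\alpha_1+\alpha_2)^n(2\alpha_1+\alpha_2+a\alpha_3)^m(2\alpha_1+b\alpha_3).$$

The coefficient of $\alpha_3$ is bounded termwise by $(b+am)2^m(\alpha_1+\alpha_2)^{n+m}$. We add one to allow for $s=0$. □

Since $2^m\binom{n+m}m\le(4en/m)^m$ when $m\le n$, this gives the upper bound in (1.2).

## 4 Models with many minimizers

We shall build two matrix pencils whose determinants vanish on almost the same oval. One is positive definite inside its oval, while the other *loses* a negative eigenvalue as its oval is crossed outwards. Each point at which the ovals touch produces a well, and ovals of high degree can touch very often. Rotating the picture about an axis turns these points into circles, each of which can then be broken into many wells.

The definite pencil is supplied by the following result.

**Theorem 4.1.** (Helton and Vinnikov [6]). Let $f$ be a real polynomial of degree $l$ on $\mathbb R^2$ with $f(0)=1$, whose restriction to each line through the origin has only real roots. Then $f(y)=\det(I-y_1A-y_2B)$ for some real symmetric matrices $A$ and $B$ of order $l$.

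### 4.1 Two pencils

Fix an integer $d\ge2$, and let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We identify $\mathcal Y:=\mathbb R\times\mathbb F$ with $\mathbb R^2$ or $\mathbb R^3$. The *orbit* of $y\in\mathcal Y$ is $\{(y_1,\omega y_2):\omega\in\mathbb F,\ |\omega|=1\}$. We use Hermitian pencils

$$X(y)=\begin{pmatrix}P_0+y_1P_1&y_2C\\ \bar y_2C^T&Q_0+y_1Q_1\end{pmatrix}, \tag{4.1}$$

where $P_i$, $Q_i$ and $C$ are real and square, and $P_i$, $Q_i$ are symmetric. Along an orbit,

$$X(y_1,\omega y_2)=UX(y)U^*,\quad\text{where } U:=\operatorname{diag}(\omega I,I). \tag{4.2}$$

A real polynomial of degree $2d$ on $\mathbb R^2$ is *nested* if it is positive at the origin and has $2d$ simple real roots on every line through the origin. Since the set of directions is compact, this is an open condition on the coefficients, and the real zero set of a nested polynomial is bounded.

**Lemma 4.2.** There is a pencil $N$ of the form (4.1) and order $2d$ whose determinant $f$ on $\mathbb R^2$ is nested and irreducible, and which has the following properties. Let $\Gamma$ be the curve formed by the first zero of $f$ on each ray from the origin, and let $\mathcal S\subset\mathcal Y$ be the union of the orbits of its points.

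(a) If $y\in\mathcal S$, then $\|y\|<2$, and $N(y)$ has exactly one negative and one zero eigenvalue. For $\tau>1$ close to one, $N(\tau y)$ is nonsingular with exactly one negative eigenvalue.

(b) Let $e(y)$ be an eigenvector for the negative eigenvalue of $N(y)$. Every $w\in\mathbb F^{2d}$ is orthogonal to $e(y)$ for some $y\in\mathcal S$.

**Proof.** The reducible ternary forms of degree $2d$, together with zero, form an algebraic set. So the pencils (4.1) of order $2d$ with irreducible homogenized determinant are dense, provided that there is one. Take $P_0=C=I$, $P_1=0$, $Q_0=\operatorname{diag}(1,\dots,d)$, and let $Q_1$ be the matrix of ones. With $\chi(\tau):=\prod_{j=1}^d(j-\tau)$, the determinant is $\chi(y_2^2)-y_1\chi'(y_2^2)$. This has degree $2d$, and it is irreducible because it is linear in $y_1$ with coprime coefficients.

Now consider the pencil with

$$P_0=Q_0=\operatorname{diag}(a_1,\dots,a_d):=\operatorname{diag}(-1,4,5,\dots,d+2),\qquad P_1=-Q_1=C=I.$$

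Its eigenvalues are $a_j\pm\|y\|$, and its determinant $\prod_j(a_j^2-\|y\|^2)$ is nested. Let $N$ be a sufficiently close pencil with irreducible determinant. Then $f$ is nested and $\Gamma$ is close to the unit circle. Moreover the ordered eigenvalues of $N(y)$ satisfy $\lambda_1<0<\lambda_3$ for $\|y\|\le2$. Since $f$ changes from positive to negative across $\Gamma$, (a) follows.

For (b), follow the half of $\Gamma$ on which $y_2\ge0$, and choose a real unit eigenvector $e=(e',e'')$ continuously along it. At the two ends $N$ is block diagonal. Near $(1,0)$ the negative eigenvalue, which is close to $-2$, belongs to the second block, so $e'=0$. Near $(-1,0)$ it belongs to the first, so $e''=0$.

Given $w=(w',w'')$, the intermediate value theorem therefore provides a point $y$ on this arc at which $|e'^Tw'|=|e''^Tw''|$. Choose $\omega\in\mathbb F$ with $|\omega|=1$ and $\bar\omega\,e'^Tw'+e''^Tw''=0$. By (4.2), $w$ is orthogonal to $e(y_1,\omega y_2)=(\omega e',e'')$. □

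Given a Hermitian matrix $G(y)$ that depends affinely on $y\in\mathcal Y$, we call $\xi\ne0$ *isotropic* if $\xi^*G(y)\xi=0$ for every $y\in\mathcal Y$. The next lemma contains all that we shall need about pencils.

**Lemma 4.3.** There are such a pencil $G$ of order $6d$ over $\mathbb F$, linear hyperplanes $\mathcal H(y)\subset\mathbb F^{6d}$ that depend continuously on $y\in\mathcal S$, and a finite union of orbits $\mathcal T\subset\mathcal S$, at least $d^2/2$ of which have $y_2\ne0$, with the following properties.

(i) The hyperplanes $\mathcal H(y)$ cover $\mathbb F^{6d}$, and $\xi^*G(y)\xi\ge0$ for $\xi\in\mathcal H(y)$.

(ii) If $\xi\in\mathcal H(y)$ is isotropic, then $y\in\mathcal T$ and $G(y)\xi=0$.

(iii) If $y\in\mathcal T$, then $\ker G(y)$ contains an isotropic vector.

(iv) If $y\ne y'$, then $\ker G(y)\cap\ker G(y')=\{0\}$.

(v) For some $y_*$ with $\|y_*\|<2$, the matrix $G(y_*)$ is nonsingular and has exactly one negative eigenvalue.

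**Proof.** Choose $d(d+3)/2$ points of $\Gamma$ with $y_2>0$. The polynomials of degree at most $d$ form a space of dimension $d(d+3)/2+1$, so some such $R\ne0$ vanishes at all of these points. As $f$ is irreducible of degree $2d$, the set $\mathcal Z$ of zeros of $R$ on $\Gamma$ is finite. Let $\mathcal T$ be the union of the orbits of its points.

For small $\epsilon>0$, the polynomial $\hat f:=f+\epsilon R^2$ is nested. By Theorem 4.1, $\hat f=\hat f(0)\det L$, where $L(y)=I-y_1A-y_2B$ has order $2d$. Inside $\Gamma$ we have $\hat f\ge f>0$, so $L$ is positive definite there. On $\Gamma$ it is positive semidefinite, and singular exactly on $\mathcal Z$. Define

$$M(y):=\begin{pmatrix}I-y_1A&-y_2B\\-\bar y_2B&I-y_1A\end{pmatrix},\qquad G:=M\oplus N,\qquad\mathcal H(y):=\{(v,w):w\perp e(y)\}.$$

The matrix $M(y)$ is unitarily similar to $L(y_1,|y_2|)\oplus L(y_1,-|y_2|)$, and $\Gamma$ is symmetric under $y_2\mapsto-y_2$ by (4.2). Hence $M$ is positive semidefinite on $\mathcal S$, and singular there exactly on $\mathcal T$. Together with Lemma 4.2(b), this proves (i).

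For (ii), write $\xi=(v,w)$. The terms $v^*M(y)v$ and $w^*N(y)w$ are nonnegative with sum zero. As $w\perp e(y)$, we obtain $M(y)v=0$ and $N(y)w=0$. Suppose that $v=0$. Then $w$ spans $\ker N(y)$ and $w^*N(\cdot)w\equiv0$. Jacobi's formula $\partial\det N=\operatorname{tr}(\operatorname{adj}(N)\,\partial N)$ then shows that $\tau=1$ is a multiple root of $\det N(\tau y)$, which is false. So $v\ne0$ and $y\in\mathcal T$.

By (4.2), it suffices to prove (iii) for $y\in\mathcal Z$. At such a point $\nabla\hat f(y)=\nabla f(y)\ne0$, so both $L(y)$ and $N(y)$ have one-dimensional kernels. The product of the nonzero eigenvalues is positive for $L(y)$ and negative for $N(y)$. There are therefore real nonzero kernel vectors $\hat v$ and $w$ with

$$\hat f(0)\operatorname{adj}L(y)=\hat v\hat v^T\quad\text{and}\quad\operatorname{adj}N(y)=-ww^T.$$

The affine function $y'\mapsto\hat v^TL(y')\hat v+w^TN(y')w$ on $\mathbb R^2$ vanishes at $y$. By Jacobi's formula its gradient is $\nabla\hat f(y)-\nabla f(y)=0$, so it vanishes identically. Now let $\xi:=(\hat v/\sqrt2,\hat v/\sqrt2,w)$. Then $G(y)\xi=0$, and for $y'\in\mathcal Y$ the number $\xi^*G(y')\xi$ is the value of this affine function at $(y_1',\operatorname{Re}y_2')$. Thus $\xi$ is isotropic.

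If (iv) failed, $\det G$ would vanish on a whole line. But its zero set is bounded, because $f$ and $\hat f$ are nested. Finally, (v) follows from Lemma 4.2(a) on taking $y_*=\tau y$, with $y\in\mathcal S\setminus\mathcal T$ and $\tau$ slightly larger than one. □

### 4.2 Two and three residuals

Scale $G$ so that the negative eigenvalue of $G(y_*)$ is $-1$, and let $\ell$ be a corresponding unit eigenvector. On the real affine space $\mathcal E:=\ell+\ell^\perp$, define a quadratic function $q$ and a quadratic map $c:\mathcal E\to\mathcal Y$ by

$$\xi^*G(y)\xi=q(\xi)+\langle y,c(\xi)\rangle\quad\text{for all }y\in\mathcal Y. \tag{4.3}$$

Since $G(y_*)$ is positive definite on $\ell^\perp$, there are real affine coordinates $s$ on $\mathcal E$ in which

$$\xi^*G(y_*)\xi=\|s\|^2-1. \tag{4.4}$$

Let $\mathcal X:=\{\xi\in\mathcal E:q(\xi)=0,\ c(\xi)=0\}$ be the set of isotropic vectors in $\mathcal E$. It is compact by (4.4).

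**Lemma 4.4.** There is a continuous surjection $\pi:\mathcal X\to\mathcal T$ such that $\pi(\xi)$ is the only $y$ with $G(y)\xi=0$. The Jacobian of $c$ has full row rank at each point of $\mathcal X$.

**Proof.** By (i), (ii) and (iv) of Lemma 4.3, $\pi$ is well defined. It is continuous because its graph is closed and $\mathcal T$ is compact. An isotropic vector cannot lie in $\ell^\perp$, so it has a multiple in $\mathcal E$. Surjectivity thus follows from (iii).

Suppose that $\langle z,c(\cdot)\rangle$ is stationary at $\xi\in\mathcal X$, and let $G_z:=G(z)-G(0)$. Then $G_z\xi=\lambda\ell$ for some scalar $\lambda$, and $\lambda=\xi^*G_z\xi=0$. Hence $G(\pi(\xi)+z)\xi=0$, and $z=0$ by (iv). □

The real case is now straightforward.

**Lemma 4.5.** There is a quadratic map $c:\mathbb R^{6d-1}\to\mathbb R^2$ with $D(c)=1$ that has at least $d^2$ disjoint wells of level one.

**Proof.** Take $\mathbb F=\mathbb R$. If $c(\xi)=0$, then $q(\xi)\ge0$ by (4.3) and Lemma 4.3(i), and $\|s\|^2=1+q(\xi)$ by (4.4). So $D(c)=1$, and the zeros of $c$ of least norm are precisely the points of $\mathcal X$.

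Each orbit with $y_2\ne0$ has two points, so the finite set $\mathcal T$ has at least $d^2$ points. The fibres of $\pi$ partition $\mathcal X$ into that many non-empty compact sets. Bounded open neighbourhoods of these, with disjoint closures, are wells. □

In the complex case the orbits are circles. We break each circle into pieces by adding variables, but no further equations.

**Lemma 4.6.** For every $\epsilon>0$ there is a quadratic map $\tilde c:\mathbb R^{14d-2}\to\mathbb R^3$ with $D(\tilde c)>0$ that has at least $d^3$ disjoint wells of level at most $(1+\epsilon)D(\tilde c)$.

**Proof.** Take $\mathbb F=\mathbb C$ and $h:=2d$, and let $\omega_1,\dots,\omega_h$ be the $h$-th roots of unity. For $u\in\mathbb R^h$, put

$$\Lambda(u,y):=\sum_{l=1}^h\Big[\big(1-\tfrac14\operatorname{Re}(y_2\bar\omega_l)\big)u_l^2-2u_l\Big].$$

If $\|y\|\le2$, the coefficient of each $u_l^2$ is at least $\frac12$, and

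$$\psi(y):=\min_u\Lambda(u,y)=-\sum_{l=1}^h\big(1-\tfrac14\operatorname{Re}(y_2\bar\omega_l)\big)^{-1}\in[-2h,0).$$

For $\delta>0$, define $q_\delta$ and $c_\delta$ on $\mathcal E\times\mathbb R^h$ by

$$\xi^*G(y)\xi+\delta\Lambda(u,y)=q_\delta(\xi,u)+\langle y,c_\delta(\xi,u)\rangle\quad\text{for all }y\in\mathcal Y. \tag{4.5}$$

There are affine coordinates $\tilde s\in\mathbb R^{14d-2}$ in which the left-hand side at $y_*$ equals $\|\tilde s\|^2-1+\delta\psi(y_*)$. Let $\tilde c$ be $c_\delta$ in these coordinates. On its zero set,

$$\|\tilde s\|^2=1-\delta\psi(y_*)+q_\delta\quad\text{and}\quad q_\delta\ge-2h\delta, \tag{4.6}$$

where the inequality comes from Lemma 4.3(i). We may therefore identify wells using $q_\delta$ in place of the norm.

Let $\mathcal O=\{(y_1,\varrho e^{i\varphi})\}$ be an orbit in $\mathcal T$ with $\varrho>0$. The Poisson expansion reads

$$(1-\tfrac14\varrho\cos\varphi)^{-1}=\kappa\sum_{j\in\mathbb Z}\gamma^{|j|}\cos j\varphi$$

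for some $\kappa>0$ and $\gamma\in(0,1)$. Summing over the roots of unity gives

$$\psi=-h\kappa\sum_{j\in\mathbb Z}\gamma^{h|j|}\cos jh\varphi\quad\text{on }\mathcal O.$$

Thus $\psi$ takes one value at the $h$ points $(y_1,\varrho\omega_l)$, and a strictly larger value at the $h$ points midway between them. Let $\beta=\beta_{\mathcal O}<0$ be the mean of these two values. The midway points divide $\{y\in\mathcal O:\psi(y)\le\beta\}$ into disjoint compact sets $\mathcal I_{\mathcal O,l}\ni(y_1,\varrho\omega_l)$, for $l=1,\dots,h$.

Choose bounded open neighbourhoods $\mathcal B_{\mathcal O,l}\subset\mathcal E$ of the compact sets $\pi^{-1}(\mathcal I_{\mathcal O,l})$. We do this so that their closures are pairwise disjoint, and so that $\overline{\mathcal B}_{\mathcal O,l}$ misses $\pi^{-1}(\mathcal T\setminus\mathcal O)$. There are at least $hd^2/2=d^3$ of them. Fix one, $\mathcal B=\mathcal B_{\mathcal O,l}$. We claim that

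$$\mathcal W:=\mathcal B\times\{u:\|u\|<4\sqrt h\}$$

is a well for all small $\delta$. Call $(\xi,u)$ *low* if $c_\delta(\xi,u)=0$ and $q_\delta(\xi,u)\le\delta\beta$. It suffices to show that $\partial\mathcal W$ contains no low point, and that $\mathcal W$ contains one.

Given a low point, pick $y\in\mathcal S$ with $\xi\in\mathcal H(y)$. Then (4.5) gives

$$0\le\xi^*G(y)\xi\le\delta\big(\beta-\Lambda(u,y)\big). \tag{4.7}$$

Hence $\psi(y)\le\beta$. Also $\frac12\|u\|^2-2\sqrt h\|u\|\le\Lambda(u,y)<0$, so that $\|u\|<4\sqrt h$.

Suppose that low points with $\xi\in\partial\mathcal B$ exist along a sequence $\delta\to0$. Passing to a subsequence, the corresponding $\xi$ and $y$ converge. Since $u$ remains bounded, the limits satisfy

$$\xi\in\partial\mathcal B\cap\mathcal H(y),\qquad c(\xi)=0,\qquad\xi^*G(y)\xi=0,\qquad\psi(y)\le\beta.$$

So $\xi\in\mathcal X$, and $\pi(\xi)=y$ by Lemma 4.3(ii). The point $y$ lies either in $\mathcal T\setminus\mathcal O$ or in one of the sets $\mathcal I_{\mathcal O,l'}$. In both cases our choice of neighbourhoods excludes $\xi\in\partial\mathcal B$. Thus $\partial\mathcal W$ has no low point when $\delta$ is small.

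Now take $y=(y_1,\varrho\omega_l)$, a point $\xi_0\in\pi^{-1}(y)$, and the minimizer $u$ of $\Lambda(\cdot,y)$. The map $c_\delta(\cdot,u)$ differs from $c$ by a constant of size $O(\delta)$. By Lemma 4.4 and the implicit function theorem, it has a zero $\xi=\xi_0+O(\delta)$ in $\mathcal B$. Since $G(y)\xi_0=0$, (4.5) gives

$$q_\delta(\xi,u)=\delta\psi(y)+O(\delta^2)<\delta\beta$$

for small $\delta$. This is a low point in $\mathcal W$, and the claim is proved. By (4.6), both $D(\tilde c)$ and the levels of all these wells tend to one as $\delta\to0$. □

### 4.3 The main results

We may now assemble the pieces.

**Theorem 4.7.** Let $m\ge2$, $n\ge10m$, $p\ge2$, $\sigma>0$ and $\epsilon>0$. Then there is a model (1.1) with at least $\lfloor n/(5m)\rfloor^m$ nondegenerate local minimizers, each of which is admissible and has value at most $(1+\epsilon)\min_sm^{\rm R}(s)$.

**Proof.** Let $d:=\lfloor n/(5m)\rfloor\ge2$. If $m$ is even, take the product of $m/2$ copies of the map in Lemma 4.5. If $m$ is odd, take $(m-3)/2$ copies together with the map in Lemma 4.6. This uses at most $3dm$ variables in the first case and $3dm+5d$ in the second, and so at most $5dm\le n$ in both. Append variables to reach $n$.

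The resulting map has $m$ components, is nonzero at the origin, and has at least $d^m$ disjoint wells. The ratio of each level to the least norm of a zero can be made arbitrarily close to one. The result follows from Lemma 2.1. □

The lower bound in (1.2) is trivial when $n<10m$, so (1.2) is now proved. Notice that for $r=t$ the model is exact. All of the steps in Theorem 4.7 then give perfect agreement between actual and predicted decrease, so the outer ratio test does not separate them either.

The construction also counts the local solutions of the least-squares problem itself.

**Corollary 4.8.** Fix $m\ge3$. As $n\to\infty$, the largest number of nondegenerate local minimizers of $\frac12\|r(x)\|^2$, over quadratic maps $r:\mathbb R^n\to\mathbb R^m$, is $\Theta(n^{m-1})$.

**Proof.** When $p=4$ and $\sigma=2$, the regularization term is half the square of the quadratic $\|s\|^2$. The lower bound thus follows from Theorem 4.7 with $m-1$ residuals.

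For the upper bound let $n>m$. A nondegenerate minimizer has $r\ne0$, since otherwise its Hessian has rank at most $m$. Given finitely many minimizers, rotate the residuals so that $r_m\ne0$ at each. As in Theorem 3.2, each gives a nonsingular solution of

$$\nabla r_m+\sum_{i<m}y_i\nabla r_i=0,\qquad r_i=y_ir_m\quad(i<m).$$

There are at most $2^{m-1}\binom{n+m-1}{m-1}$ such solutions. □

For high-order regularization, the multiplicity need not disappear close to a solution.

**Corollary 4.9.** Let $p>4$, $m\ge2$ and $n\ge10m$. There is a homogeneous quadratic map $r:\mathbb R^{n+1}\to\mathbb R^m$ with the following property. For every $\sigma>0$, each neighbourhood of its zero $x=0$ contains a point at which the model has at least $\lfloor n/(5m)\rfloor^m$ admissible nondegenerate local minimizers.

**Proof.** Let $c$ be the map in the proof of Theorem 4.7. Let $r$ be its homogenization, so that $r(\lambda,\lambda s)=\lambda^2c(s)$, and put $\bar x:=(1,0)$. The distance from $\bar x$ to $\lambda(1,s)$ is uniquely minimized at $\lambda=1/(1+\|s\|^2)$, where it equals $\|s\|/\sqrt{1+\|s\|^2}$. This increases strictly with $\|s\|$. So, for small $\lambda_0>0$, each well $\mathcal W$ of $c$ gives a well

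$$\{\lambda(1,s)-\bar x:\ s\in\mathcal W,\ \lambda_0<\lambda<2\}$$

of $r(\bar x+\cdot)$, and these wells are disjoint. At $x=\tau(\bar x+z)$ the model satisfies

$$m^{\rm R}(\tau s)=\sigma\tau^p\Big(\frac{\mu}{2}\|r(\bar x+z+s)\|^2+\frac1p\|s\|^p\Big),\quad\text{where }\mu:=\frac{\tau^{4-p}}{\sigma}.$$

Let $\tau\to0$ and apply Lemma 2.1. □

## 5 The acceptance test for higher-order regularization

We turn to the second obstacle. For $p>3$, Algorithm 4.1 of [5] chooses any admissible step $s_k$ at $x_k$, using the weight $\sigma_k$, and tests for termination at $x_k+s_k$. It then forms

$$\rho_k:=\frac{\Phi(x_k)-\Phi(x_k+s_k)}{\Phi(x_k)-\frac12\|t(s_k)\|^2},$$

and accepts the step if and only if $\rho_k\ge\eta_1$ and

$$\sigma_k\|s_k\|^{p-1}\ge\alpha\|\nabla\Phi(x_k+s_k)\|. \tag{5.1}$$

Its update always satisfies $\sigma_{k+1}\le\gamma_3\sigma_k$, and satisfies $\sigma_{k+1}\le\sigma_k$ if the step is accepted with $\rho_k\ge\eta_2$. Here $0<\eta_1\le\eta_2<1<\gamma_3$ and $\alpha\in(0,\frac13]$ are parameters.

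In the following example the solution $x=0$ is a nondegenerate local minimizer and every model encountered is strictly convex. The slow convergence is due to (5.1) alone.

**Theorem 5.1.** Let $p>3$, $r(x):=(x,\,1+\theta x^3)$ and $0<x_0\le\min(\frac12,\frac1{10\theta})$. There is a $\kappa>0$ such that, for all admissible steps and permitted weight updates,

$$\Phi'(x_k+s_k)\ge\kappa\,\gamma_3^{-4k/(p-3)}\quad\text{for all }k.$$

Thus at least $\frac{p-3}{4\log\gamma_3}\log(\kappa/\epsilon)$ evaluations are needed to find a point with $|\Phi'|\le\epsilon$. If (5.1) is omitted, every run continued indefinitely converges Q-quadratically to zero.

**Proof.** Let $0<x\le x_0$, let $s$ be admissible at $x$, and put $z:=x+s$. Then $t_1(s)=z$ and

$$t_2(s)=1+\theta(x^3+3x^2s+3xs^2)=1+\theta(z^3-s^3)\ge1.$$

Since the model decreases, $s<0$ and $z^2<x^2+2\theta x^3+\theta^2x^6$. Hence $|z|\le1.1x$ and $\theta z^2|s|\le\frac13$. Direct calculation and (2.1) give

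$$\Phi'(z)=3\theta s^2\big(t_2(s)+\theta z^2s\big)+(m^{\rm R})'(s)+\sigma|s|^{p-1}\ge\theta s^2. \tag{5.2}$$

On the other hand, $\Phi'(z)=z\big(1+3\theta z(1+\theta z^3)\big)$, and $|3\theta z(1+\theta z^3)|<\frac12$. It follows that $0<z<x$ and $z\le\Phi'(z)\le2z$. By induction, these estimates apply at every iteration. As $z+|s|=x$, they also give

$$\Phi'(z)\ge\max(z,\theta s^2)\ge\tfrac14\theta x^2. \tag{5.3}$$

If step $j$ is accepted, (5.1) and (5.2) imply that $\sigma_j|s_j|^{p-3}\ge\alpha\theta$, and that $x_{j+1}\ge\frac12\theta s_j^2$. Since $\sigma_j\le\sigma_0\gamma_3^j$, we obtain

$$x_k\ge\min\Big(x_0,\ \tfrac12\theta\big(\alpha\theta/\sigma_0\big)^{2/(p-3)}\Big)\gamma_3^{-2k/(p-3)}.$$

The lower bound now follows from (5.3).

Finally, $0<r_2(z)=t_2(s)+\theta s^3<t_2(s)$, so $\rho_k>1$ at every iteration. Without (5.1), all steps are therefore accepted and $\sigma_k\le\sigma_0$. As $t_2(s)\le1+\theta x^3\le\frac43$, the identity in (5.2) gives $x_{k+1}\le(5\theta+\sigma_0)s_k^2$. The iterates decrease and are positive, so $s_k\to0$ and hence $x_k\to0$. Since $|s_k|<x_k$, the convergence is Q-quadratic. □

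## 6 Conclusions

We have determined the order of growth of the number of nondegenerate local minimizers of the unconstrained tensor-Newton model, for a fixed number of residuals and a rational regularization order. The maximum is three for one residual and $\Theta(n^m)$ for $m\ge2$. Up to a factor that depends only on $m$ and $p$, the minimizers can therefore be as numerous as the Bézout bound on complex critical points. They may all be admissible and nearly globally optimal, so neither second-order conditions nor a fixed relative tolerance on global optimality will in general single out a step.

We have also shown that the superlinear convergence result of [5, Appendix B] cannot be extended to the algorithm proposed there for $p>3$, when rejected iterations are counted. In our example the test (5.1), which [5] adapts from [3], forces the weight to grow like a power of the inverse error, while the update allows it to grow only geometrically.

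Two questions remain. Our upper bound for $m\ge2$ does not cover irrational $p$. In addition, (1.2) leaves a gap that is exponential in $m$, and so says little when $m$ is comparable to $n$ or larger. For $m\ge n$, Lemma 2.1 with $c_i(s)=s_i^2-1$ gives $2^n$ minimizers, and we do not know the true exponential rate.
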